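# GENERALIZED NEWTON METHODS WITH TRANSPOSED DIFFERENCES OF THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many gradient evaluations can replace the generalized Hessian in a Newton step for a function of $n$ variables with Lipschitz gradient. Suppose that the gradient is semismooth at a stationary point, and that a multiple of its norm locally bounds the distance to this point. We give a deterministic method which uses only gradients, at most $2n$ per iteration near the solution, and converges locally Q-superlinearly. The rate is quadratic if the gradient is strongly semismooth. Neither convexity nor twice differentiability at the solution is needed. For uniformly convex functions $n+1$ gradients suffice. For convex functions the convergence is global, with nonincreasing gradient norms.

Both numbers are optimal among deterministic iterations without memory which are superlinear uniformly over the function class. The number $2n$ is necessary already for convex piecewise quadratic functions.

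*Key words:* Nonsmooth optimization, Generalized Newton method, Finite difference, Superlinear rate, Lower complexity bound.

## 1. Introduction

Consider a function $f:R^n\to R$ whose gradient $g$ is Lipschitz with constant $L$, and a point $x_*$ with $g(x_*)=0$. We write $\partial^2f(x)$ for Clarke's generalized Jacobian of $g$ [2]. Its elements are symmetric matrices of norm at most $L$. The generalized Newton method [3, 4] takes its step from

$$V_ks_k+g_k=0,\qquad V_k\in\partial^2f(x_k),\quad g_k=g(x_k).\tag{1}$$

Pu [1] gave an inexact version of (1) which decreases $\|g_k\|$ and never evaluates $f$. For uniformly convex $f$, its global and superlinear convergence is obtained in [1] under the first of the following assumptions. Put

$$\omega(r)=\sup\{\|g(z)-V(z-x_*)\|:\ \|z-x_*\|\le r,\ V\in\partial^2f(z)\}.$$

**Assumption A1.** $\omega(r)=o(r)$ as $r\to0$. It holds with degree $\rho>1$ if $\omega(r)=O(r^\rho)$.

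**Assumption A2.** There are $\mu,R>0$ such that $\|g(x)\|\ge\mu\|x-x_*\|$ whenever $\|x-x_*\|\le R$.

Semismoothness of $g$ at $x_*$ implies A1, and strong semismoothness gives degree 2. Assumption A2 holds if $f$ is uniformly convex with modulus $\mu$, that is, if $(g(x)-g(z))^T(x-z)\ge\mu\|x-z\|^2$ for all $x,z$. It also allows singular and indefinite generalized Hessians.

The method of [1] needs a matrix $V_k$ in addition to gradients. Can gradient evaluations replace this matrix under A1, and how many are required?

For smooth $f$ one uses the matrix of gradient differences, usually symmetrized, at a cost of $n+1$ gradients per iteration [5]. Under A1 this can fail for arbitrarily small increments (Section 4). The classical superlinear results for quasi-Newton methods on general nonsmooth equations assume differentiability at the solution [6, 7]. Sun and Han [8] avoid this assumption for equations of a known composite form. Potra, Qi and Sun [9] treat general semismooth equations in one variable, with two evaluations per iteration, and two composite classes in $n$ variables. Charisopoulos and Davis [10] obtain superlinear convergence under conditions like A1 and A2, but for $g(x)=0$ their method needs exact products with generalized Hessians. The lazy method of [11] evaluates these matrices less often, but still evaluates them.

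Our starting point is that the *transpose* of the difference matrix satisfies the relation in A1, although the matrix itself need not. Different columns come from different generalized Hessians. By symmetry they are also rows of those Hessians, and A1 can be read row by row. The freedom to mix rows is familiar from Qi's C-differential [12, 13].

We obtain Q-superlinear convergence with $2n$ gradients per iteration under A1 and A2, and with $n+1$ if $f$ is also uniformly convex. No representation of $f$ is used. We then prove that neither number can be reduced by a deterministic iteration without memory whose superlinear estimate is uniform over the class. In this sense nonsmoothness costs nothing for uniformly convex functions, and exactly $n-1$ additional gradients in general.

Section 2 contains the algorithm and its convergence, Section 3 the lower bounds, and Section 4 an example and two applications. All norms are Euclidean, and $\kappa=L/\mu\ge1$.

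## 2. Generalized Newton Algorithm with Gradient Differences

For an increment $h>0$, a point $z$ and a unit vector $u$, put

$$y(z,u)=\frac{g(z+hu)-g(z)}{h}.$$

Each of the following procedures receives $x$, $g(x)$ and $h$, and returns a trial point $\bar x$ and its gradient. Procedures B and C also receive a radius $\Delta$. In these two we write

$$\gamma_j=\|g(z_j)\|,\qquad y_j=y(z_j,\,g(z_j)/\gamma_j),$$

and return $z_j$ at once if $\gamma_j=0$.

**Procedure A** ($n+1$ new gradients). *For $j=1,\dots,n$, choose a unit vector $u_j$ orthogonal to $y_1,\dots,y_{j-1}$ and compute $y_j=y(x,u_j)$. Let $U$ and $Y$ have the columns $u_j$ and $y_j$. Return $\bar x=x+s$, where*

$$Y^Ts+U^Tg(x)=0.\tag{2}$$

**Procedure B** (at most $2n$ new gradients). *Put $z_0=x$. For $j=0,\dots,n-1$, let $v_j$ be the component of $y_j$ orthogonal to $y_0,\dots,y_{j-1}$. Leave the loop if $v_j=0$. Otherwise put*

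$$z_{j+1}=z_j-\gamma_jv_j/\|v_j\|^2.$$

*If $\|z_{j+1}-x\|>\Delta$, discard $z_{j+1}$ and leave the loop. Return a retained point with the least gradient norm.*

**Procedure C** (at most $4n-2$ new gradients). *Put $z_0=x$. For $j=1,\dots,2n-1$, let $z_j$ minimize*

$$\sum_{i<j}\big(\gamma_i+y_i^T(z-z_i)\big)^2\quad\text{subject to}\quad\|z-x\|\le\Delta.\tag{3}$$

*Return a point among $z_0,\dots,z_{2n-1}$ with the least gradient norm.*

The successive projections in Procedure B are those of [10], with differences in place of subgradients. The error constants for A and B will be exponential in $n$, as is the constant in [10]. Procedure C is included because its constant is polynomial.

**Algorithm 2.1.** *Fix $x_0$, $q>1$, $\theta,\tau\in(0,1)$ and one of the procedures. While $g_k\ne0$, perform these steps.*

1. *Choose $0<h_k\le\|g_k\|^q$ and compute a trial point $\bar x_k$ from $x_k$ with increment $h_k$. Use $\Delta=\|g_k\|^{1/2}$ in Procedure B, and $\Delta=M\|g_k\|$ with a fixed $M$ in Procedure C.*
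2. *If $\|g(\bar x_k)\|\le\theta\|g_k\|$, put $x_{k+1}=\bar x_k$.*
3. *Otherwise put $x_{k+1}=x_k-tg_k$, where $t$ is the first of $1,\tau,\tau^2,\dots$ for which*

$$\|g(x_k-tg_k)\|\le\|g_k\|,\qquad\|g(x_k-tg_k)-g_k\|\le\|g_k\|/2.\tag{4}$$

With Procedure A or B the algorithm requires no knowledge of $\mu$, $L$ or $\omega$. In statements on convergence we leave aside termination at a zero of $g$.

**Lemma 2.1.** *Let $\|z-x_*\|\le r$, $\|u\|=1$ and $y=y(z,u)$. Then $\|y\|\le L$ and*

$$|y^T(z-x_*)-u^Tg(z)|\le\delta(r):=\omega(r+h)+2Lh.\tag{5}$$

*Proof.* By the mean value theorem [2, Proposition 2.6.5], $y$ is a convex combination of vectors $Vu$, where $V\in\partial^2f(p)$ and $p\in[z,z+hu]$. Hence $\|y\|\le L$. Since $V=V^T$,

$$(Vu)^T(z-x_*)-u^Tg(z)=u^T[V(p-x_*)-g(p)]+u^T[g(p)-g(z)-V(p-z)].$$

The two terms are bounded in absolute value by $\omega(r+h)$ and $2Lh$. Taking the convex combination gives (5). ∎

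Thus each difference supplies one nearly exact linear equation for $x_*$, however many kinks the segment crosses. It is essential that $g$ be a gradient: (5) fails for nonsymmetric linear maps. The next three lemmas show that the procedures collect enough independent equations.

**Lemma 2.2.** *Let $f$ be uniformly convex with modulus $\mu$, and let $r=\|x-x_*\|$. Then $Y$ in Procedure A is nonsingular, and $\|g(\bar x)\|\le n\kappa^n\delta(r)$.*

*Proof.* The matrix $U^TY$ is triangular, with diagonal entries $u_j^Ty_j\ge\mu$. Hadamard's inequality gives $|\det U|\le1$, so $|\det Y|\ge\mu^n$. Consequently each $y_j$ has distance at least $\mu^n/L^{n-1}$ from the span of the other columns. The reciprocals of these distances are the norms of the rows of $Y^{-1}$. Hence $\|Y^{-1}\|\le\sqrt n\,\kappa^{n-1}/\mu$. By (2) and (5),

$$\|Y^T(\bar x-x_*)\|=\|Y^T(x-x_*)-U^Tg(x)\|\le\sqrt n\,\delta(r).$$

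The assertion follows from $\|g(\bar x)\|\le L\|\bar x-x_*\|$. ∎

**Lemma 2.3.** *Let A2 hold, $r=\|x-x_*\|\le R$ and $\Delta\ge2r$. Then Procedure B gives $\|g(\bar x)\|\le(1+2\kappa)^n\delta(r)$.*

*Proof.* Put $\delta=\delta(r)$, $b_j=(1+2\kappa)^j\delta$ and $e_j=z_j-x_*$. Let $Q_j$ be the orthogonal projector onto the span of $y_0,\dots,y_{j-1}$. Suppose that $\gamma_j>b_n$ at every retained point. We show for $j=0,\dots,n$ that $z_j$ is defined and retained, and that

$$\operatorname{rank}Q_j=j,\qquad\|e_j\|\le r,\qquad\delta+L\|Q_je_j\|\le b_j.\tag{6}$$

This is clear for $j=0$. Assume it for some $j<n$. By (5),

$$|v_j^Te_j-\gamma_j|\le|y_j^Te_j-\gamma_j|+|y_j^TQ_je_j|\le b_j<\gamma_j/2.$$

So $v_j^Te_j>\gamma_j/2\ge\mu\|e_j\|/2$. Therefore $\|v_j\|>\mu/2$, and $Q_{j+1}$ has rank $j+1$. The step changes only the component of $e_j$ along $v_j$, and

$$|v_j^Te_{j+1}|=|v_j^Te_j-\gamma_j|\le b_j<v_j^Te_j.$$

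Hence $\|e_{j+1}\|\le\|e_j\|\le r$, and $z_{j+1}$ is retained because $\|z_{j+1}-x\|\le2r$. Moreover,

$$\|Q_{j+1}e_{j+1}\|\le\|Q_je_j\|+2b_j/\mu,$$

which gives (6) for $j+1$. Finally $Q_n=I$, so $\gamma_n\le L\|e_n\|\le b_n$. This is a contradiction. ∎

**Lemma 2.4.** *Let A2 hold and $\|x-x_*\|\le\Delta\le R/2$. Then Procedure C gives $\|g(\bar x)\|\le16\sqrt n\,\kappa\,\delta(2\Delta)$.*

*Proof.* We use a determinant argument familiar from least squares estimation [14]. Put $\delta=\delta(2\Delta)$, $e_j=z_j-x_*$ and $\Gamma=\min_j\gamma_j$. We may assume $\Gamma\ge2\delta$. For the proof define $y_{2n-1}$ as well, and put $G_j=\sum_{i<j}y_iy_i^T$.

The point $x_*$ is feasible in (3), with objective value at most $j\delta^2$ by (5). Expanding the objective about its constrained minimizer $z_j$ gives $e_j^TG_je_j\le2n\delta^2$. With $\nu=2n\delta^2\mu^2/\Gamma^2$, we therefore have

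$$e_j^T(\nu I+G_j)e_j\le2\nu\gamma_j^2/\mu^2,\qquad y_j^Te_j\ge\gamma_j-\delta\ge\gamma_j/2.$$

The Cauchy–Schwarz inequality gives $y_j^T(\nu I+G_j)^{-1}y_j\ge t:=\mu^2/(8\nu)$. Thus each rank-one update multiplies $\det(\nu I+G_j)$ by at least $1+t$. Bounding the determinant by the trace, we get

$$(1+t)^{2n}\le\det(I+G_{2n}/\nu)\le(1+2L^2/\nu)^n=(1+16\kappa^2t)^n.$$

So $t\le16\kappa^2$. Since $t=\Gamma^2/(16n\delta^2)$, the lemma follows. ∎

**Theorem 2.1.** *Let A1 and A2 hold. Run Algorithm 2.1 with Procedure B, or with Procedure C and $M\ge1/\mu$, or with Procedure A if $f$ is uniformly convex with modulus $\mu$. If $x_0$ is close enough to $x_*$, then every trial point is accepted and $x_k\to x_*$ Q-superlinearly. If A1 holds with degree $\rho$, the Q-order is at least $\min\{\rho,q\}$.*

*Proof.* Let $r=\|x_k-x_*\|$ be small. Then $\mu r\le\|g_k\|\le Lr$ and $h_k\le(Lr)^q\le r$. In Procedure B we have $2r\le\Delta\le\sqrt{Lr}$, and in Procedure C we have $r\le\Delta\le MLr$. So the appropriate lemma applies. The point $\bar x_k$ lies in the ball of A2, by the bound on $\Delta$ or, for Procedure A, because we may take $R=\infty$. Hence

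$$\mu\|\bar x_k-x_*\|\le\|g(\bar x_k)\|\le C\big(\omega(Cr)+r^q\big)\qquad(r\le r_0),\tag{7}$$

where $C$ and $r_0$ depend only on $n,\mu,L,R,q$ and, for Procedure C, on $M$.

By A1 the right side is $o(r)$. For small $r$ it is at most $\theta\mu r\le\theta\|g_k\|$. Then $\bar x_k$ is accepted and $\|x_{k+1}-x_*\|\le\theta r$. Induction gives convergence, and (7) gives both rates. ∎

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $f$ be convex and let $x_0$ be arbitrary. Then the algorithm is well defined, $\|g_k\|$ is nonincreasing, and $x_k\to x_*$. All but finitely many trial points are accepted, and the rates of Theorem 2.1 hold.*

*Proof.* By the mean value theorem, $g(x_k-tg_k)=(I-tW)g_k$ with $0\preceq W\preceq LI$. Thus (4) holds for $t\le1/(2L)$, and Step 3 ends with $t\ge t_0:=\min\{1,\tau/(2L)\}$. Convexity and (4) show that such a step satisfies

$$f(x_k)-f(x_{k+1})\ge t\,g_k^Tg_{k+1}\ge t_0\|g_k\|^2/2.\tag{8}$$

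Neither kind of step increases $\|g_k\|$. If infinitely many trial points are accepted, then $g_k\to0$. Otherwise (8) holds for all large $k$, and again $g_k\to0$ because $f\ge f(x_*)$.

By A2 and convexity, $x_*$ is the only minimizer. Given $\varepsilon>0$, let $a>0$ be the minimum of $f-f(x_*)$ on the sphere $\|x-x_*\|=\varepsilon$. Outside this sphere, convexity gives

$$\|g(x)\|\ge\frac{f(x)-f(x_*)}{\|x-x_*\|}\ge\frac a\varepsilon.$$

Hence $x_k\to x_*$, and Theorem 2.1 applies from some index on. ∎

## 3. Discussion for the Number of Gradient Evaluations

The lower bounds hold even when the remainder in A1 vanishes. Fix $0<\mu<L$. Let $\mathcal F$ consist of the functions with $L$-Lipschitz gradient and a stationary point $x_*$ such that

$$\|x_*\|\le1,\qquad\omega\equiv0,\qquad\|g(x)\|\ge\mu\|x-x_*\|\quad(x\in R^n).$$

Let $\mathcal F_c$ be the convex members of $\mathcal F$, and $\mathcal F_u$ those which are uniformly convex with modulus $\mu$. Note that $\omega\equiv0$ whenever $g(x_*+\cdot)$ is positively homogeneous. Indeed, Euler's identity gives $\nabla^2f(z)(z-x_*)=g(z)$ where the Hessian exists, and this passes to limits and convex combinations.

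In this section a *method* is any deterministic rule which selects points $x_1,x_2,\dots$, each as a function of the gradients at the preceding points. For a class $\mathcal G$, let $N(\mathcal G,\varepsilon)$ be the least $m$ for which some method guarantees

$$\min_{k\le m+1}\|x_k-x_*\|\le\varepsilon\qquad\text{for all }f\in\mathcal G.$$

This is the number of gradients needed to produce a point of accuracy $\varepsilon$.

**Theorem 3.1.** *For all $n\ge1$ and $0<\mu<L$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,*

$$N(\mathcal F_u,\varepsilon)=n+1,\qquad N(\mathcal F_c,\varepsilon)=N(\mathcal F,\varepsilon)=2n.$$

*The lower bound $2n$ holds already for the piecewise quadratic members of $\mathcal F_c$.*

After multiplying all functions by a constant, we may assume $\mu<1<L$. Put $K=24L/(L-1)$. Call $\lambda>0$ *admissible* if $K\lambda\le1$ and $(1-K^2\lambda^2/2)^2>\mu$.

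We first construct functions whose Hessian has rank one on prescribed narrow cones. All the gradients in such a cone reveal just one linear equation for $x_*$, and two evaluations will be needed to obtain it.

**Lemma 3.1.** *For each admissible $\lambda$ there is $\sigma(\lambda)>0$ with the following property. Let $a_1,\dots,a_l$ be unit vectors with mutual distances greater than $K\lambda$, and let $|\alpha_j-1|\le\sigma(\lambda)$. Then there is a convex piecewise quadratic function $\varphi$, positively homogeneous of degree two and with $L$-Lipschitz gradient, such that $\varphi(z)\ge\mu\|z\|^2/2$ and $\|\nabla\varphi(z)\|\ge\mu\|z\|$ for all $z$, and*

$$\nabla\varphi(z)=\alpha_j(a_j^Tz)a_j\qquad\text{if } z\ne0\text{ and }\Big\|\frac z{\|z\|}-a_j\Big\|\le2\lambda.\tag{9}$$

*Proof.* Enlarge $\{a_j\}$ to a maximal set of unit vectors with mutual distances greater than $K\lambda$. This set is finite. Put $\alpha_j=1$ for the added vectors, and $\beta_j=\alpha_jL/(L-\alpha_j)$ for all $j$. We can choose $\sigma\le(L-1)/2$, depending only on $\lambda,\mu,L$, so small that

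$$(1-\sigma)(1-K^2\lambda^2/2)^2\ge\mu,\qquad\beta_i(1-K^2\lambda^2/4)^2\le\beta_j\quad\text{for all }i,j.\tag{10}$$

With $t_+=\max\{t,0\}$, define

$$\psi(p)=\max_j\frac{\beta_j}2(a_j^Tp)_+^2,\qquad\varphi(z)=\min_p\Big\{\psi(p)+\frac L2\|z-p\|^2\Big\}.$$

The function $\varphi$ is a Moreau envelope of a convex piecewise quadratic function. So it is convex and piecewise quadratic, and its gradient is $L$-Lipschitz and equals $L(z-p)$ at the minimizing $p$ (see [15, Chapters 2 and 12]). Homogeneity is inherited from $\psi$.

The envelope of the $j$-th term of $\psi$ is $\alpha_j(a_j^Tz)_+^2/2$, and every unit vector lies within $K\lambda$ of some $a_j$. Hence $\varphi(z)\ge\mu\|z\|^2/2$ by (10). The identity $z^T\nabla\varphi(z)=2\varphi(z)$ then gives the bound on the gradient.

Let $z$ be as in (9). Write $z=sa_j+v$ with $v\perp a_j$. Then $s>0$ and $\|v\|\le3\lambda s$. Put

$$p=z-\frac{\alpha_js}{L}a_j=s'(a_j+v'),\qquad s'=(1-\alpha_j/L)s,\quad v'=v/s'.$$

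We have $\|v'\|\le6L\lambda/(L-1)=K\lambda/4$. For $i\ne j$ and $D=\|a_i-a_j\|>K\lambda$,

$$a_i^Tp=s'\big(1-D^2/2+(a_i-a_j)^Tv'\big)\le s'(1-K^2\lambda^2/4).$$

By (10), the $j$-th term attains the maximum in $\psi(p)$. Therefore

$$L(z-p)=\alpha_jsa_j=\beta_js'a_j\in\partial\psi(p).$$

So $p$ is the minimizer, and (9) follows. ∎

*Proof of Theorem 3.1.*

**Upper bounds.** Start from $x=0$. On $\mathcal F$ we have $\delta(r)=2Lh$, which can be made arbitrarily small. Procedure A visits $n+2$ points, including $x$. Procedure B with $\Delta=2$ visits at most $2n+1$ points. Lemmas 2.2 and 2.3 give $N(\mathcal F_u,\varepsilon)\le n+1$ and $N(\mathcal F,\varepsilon)\le2n$ for every $\varepsilon>0$.

**The lower bound $2n$.** We use a resisting oracle in the sense of [16]. Put $m=2n-1$ and $T=m!\,m^2+1$. Fix an admissible $\lambda_0$, and let $\lambda_t=K^{-t}\lambda_0$ for $t=1,\dots,T$. Choose $0<\eta\le1/4$ such that

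$$4\eta\le\min\{\lambda_t,\sigma(\lambda_t)\}\qquad(t=1,\dots,T).$$

These numbers do not depend on the method.

Fix a method. For each $\lambda\in\{\lambda_1,\dots,\lambda_T\}$ we define a run, in which every index $k\le m$ becomes either a *leader* or a *follower* of an earlier leader. Begin with $c_0=0$.

Suppose that the method has selected $x_k$, where $k\le m+1$. At most $\lfloor(k-1)/2\rfloor\le n-1$ leaders have a follower so far. Choose, by a fixed rule, a unit vector $w_k$ orthogonal to the vectors $a_j$ of these leaders. Put

$$c_k=c_{k-1}\pm\eta^kw_k,\qquad a_k=\frac{x_k-c_k}{\|x_k-c_k\|},$$

where the sign is chosen so that $\|x_k-c_k\|\ge\eta^k$, with preference for plus. This is possible because the two candidates are $2\eta^k$ apart. For $j\le k$ we have

$$\|c_k-c_j\|\le2\eta^{j+1}\le2\eta\|x_j-c_j\|.\tag{11}$$

For $k\le m$ we answer as follows. If some leader $j<k$ satisfies $\|a_k-a_j\|\le\lambda$, then $k$ follows the first such $j$, and the answer is

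$$\hat g_k=\frac{a_j^T(x_k-c_k)}{a_j^T(x_j-c_k)}\,(x_j-c_j).\tag{12}$$

The denominator is positive by (11). Otherwise $k$ is a leader, and the answer is $\hat g_k=x_k-c_k$.

We now select $\lambda$. A run depends on $\lambda$ only through its assignment of leaders and followers, and there are at most $m!$ assignments. Over all $T$ runs, the distances $\|a_i-a_j\|$ with $i,j\le m$ therefore take at most $m!\,m^2$ values. One of the $T$ disjoint intervals $(\lambda_t,K\lambda_t]$ contains none of these values. Fix this $\lambda=\lambda_t$ and its run. The vectors of distinct leaders are more than $\lambda$ apart by construction, hence more than $K\lambda$ apart.

Put $c=c_{m+1}$, and for each leader $j$ put

$$\alpha_j=\frac{\|x_j-c_j\|}{a_j^T(x_j-c)}.$$

By (11), $|1/\alpha_j-1|\le2\eta$, so $|\alpha_j-1|\le4\eta\le\sigma(\lambda)$. Apply Lemma 3.1 to the leaders and let $f(x)=\varphi(x-c)$. Then $f$ is a piecewise quadratic member of $\mathcal F_c$ with $x_*=c$.

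We check that the answers are gradients of $f$. Let $k$ be the leader $j$ or one of its followers. By (11),

$$\Big\|\frac{x_k-c}{\|x_k-c\|}-a_j\Big\|\le\frac{2\|c-c_k\|}{\|x_k-c_k\|}+\|a_k-a_j\|\le4\eta+\lambda\le2\lambda.$$

So (9) gives

$$g(x_k)=\frac{a_j^T(x_k-c)}{a_j^T(x_j-c)}\,(x_j-c_j).$$

For $k=j$ this is $\hat g_j$. If $k$ follows $j$, then $w_{k+1},\dots,w_{m+1}$ are orthogonal to $a_j$. Hence $a_j^Tc=a_j^Tc_k$, and $g(x_k)$ equals (12).

The method applied to $f$ thus selects exactly the points $x_1,\dots,x_{2n}$ of this run. By (11), each satisfies $\|x_k-c\|\ge(1-2\eta)\eta^k\ge\eta^{2n}/2$. Therefore $N(\mathcal F_c,\varepsilon)\ge2n$ for $\varepsilon<\eta^{2n}/2$.

**The lower bound $n+1$.** Here quadratics suffice. The argument is of the classical type [16], and we include it to fix the exact count. Choose $\eta>0$ with $\eta\le\mu/(4L)$ and $6nL\eta\le\min\{1-\mu,L-1\}$. We construct gradients $A_k(x-c_k)$, with symmetric $A_k$ having spectrum in $[\mu,L]$, starting from $A_0=A_1=I$ and $c_0=0$.

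When $x_k$ is selected, $k\le n$, take a hyperplane $P_k$ through $x_1,\dots,x_k$. For $k=n+1$ take $P_{n+1}=P_n$. Let $b$ be normal to $P_k$ with $\|b\|=\eta^k$, and put $c_k=c_{k-1}+A_{k-1}^{-1}b$. Since $b^TA_{k-1}^{-1}b\ge\|b\|^2/L$, we can choose the sign of $b$ so that $c_k$ has distance at least $\eta^k/L$ from $P_k$ if $k\le n$, and from $x_{n+1}$ if $k=n+1$.

For $k\ge2$, let $p$ be the vector from $c_k$ to the nearest point of the affine hull of $x_1,\dots,x_{k-1}$. This hull lies in $P_{k-1}\cap P_k$. Hence $\|p\|\ge\eta^{k-1}/(2L)$, and for $i<k$ we have $p^T(x_i-c_k)=\|p\|^2$ and $b^T(x_i-c_k)=b^Tp$. Put

$$A_k=A_{k-1}+\frac{bp^T+pb^T}{\|p\|^2}-\frac{b^Tp}{\|p\|^4}\,pp^T.$$

Then $A_k(x_i-c_k)=A_{k-1}(x_i-c_{k-1})$ for $i<k$. Also $\|A_k-A_{k-1}\|\le6L\eta$, so the spectrum stays in $[\mu,L]$. We answer $A_k(x_k-c_k)$.

The quadratic with gradient $A_{n+1}(x-c_{n+1})$ agrees with all answers. Since $\|c_{n+1}-c_k\|\le2\eta^{k+1}/\mu\le\eta^k/(2L)$ for $k\ge0$, it belongs to $\mathcal F_u$, and its minimizer has distance at least $\eta^{n+1}/(2L)$ from $x_1,\dots,x_{n+1}$. This completes the proof. ∎

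We say that an iteration is *without memory* if it carries only the current point and its gradient into the next step.

**Corollary 3.1.** *Consider a deterministic iteration $x\mapsto x_+$ without memory which uses only gradients. Suppose that, as $x\to x_*$ and uniformly over a class $\mathcal G$, it makes at most $m$ new evaluations, including that of $g(x_+)$, and satisfies $\|x_+-x_*\|=o(\|x-x_*\|)$. Then $m\ge n+1$ if $\mathcal G=\mathcal F_u$, and $m\ge2n$ if $\mathcal G=\mathcal F_c$ or $\mathcal F$. Algorithm 2.1 with $h_k=\|g_k\|^q$ attains these bounds with Procedures A and B respectively.*

*Proof.* If $f\in\mathcal G$ and $0<r\le1$, then $r^2f(x/r)$ belongs to $\mathcal G$ and has the stationary point $rx_*$. Apply one step from $0$ to this function, and divide all visited points by $r$. This is a method for $f$ with at most $m+1$ points, and its error tends to zero with $r$, uniformly over $\mathcal G$. Theorem 3.1 gives the lower bounds. The last assertion follows from (7) with $\omega\equiv0$. ∎

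The number $\varepsilon_0$ in our proof is extremely small, so the lower bounds concern asymptotic behavior. The corollary makes no claim about randomized iterations or iterations with memory.

It also matters that $f$ is not evaluated. For the functions $f(x)=\varphi(x-c)$ above, Euler's identity

$$g(x)^T(x-c)=2\big(f(x)-f(c)\big)$$

is linear in the unknowns $c$ and $f(c)$. This observation underlies the method of Jacobson and Oksman [17]. Since $w^Tg(tw)\ge\mu t-L$ for unit vectors $w$ and $t>0$, one can always choose a point whose gradient lies outside a given hyperplane. So $n+1$ evaluations of the pair $(f,g)$, with affinely independent gradients, determine $c$ exactly.

## 4. Applications and an Example

**1. The transposition cannot be omitted.** Consider the uniformly convex quadratic penalty function on $R^2$

$$f(x)=\phi(2x_1-x_2)+\phi(2x_2-x_1),\qquad\phi(s)=(s^2+s_+^2)/2.$$

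Here $x_*=0$ and $\omega\equiv0$. Let $x=t(1,2)^T$ with $t>0$, and let $0<h\le3t$. Forward differences along the coordinate vectors give

$$g(x)=t\begin{pmatrix}-6\\12\end{pmatrix},\qquad Y=\begin{pmatrix}10&-6\\-8&9\end{pmatrix}.$$

Table 1 shows the exact result of one Newton step with three choices of the matrix.

| Matrix $B$ | New point $x-B^{-1}g(x)$ |
|---|---|
| $Y$ | $\frac{2t}{7}(2,1)^T$ |
| $(Y+Y^T)/2$ | $\frac{t}{41}(11,4)^T$ |
| $Y^T$ | $0$ |

Table 1

Since $f$ is symmetric in its two variables, the first row repeats with the variables interchanged. The ordinary difference Newton method therefore converges linearly with ratio exactly $2/7$, for every choice of increments $0<h_k\le\|x_k\|$. The symmetrized step also leaves an error proportional to $\|x\|$.

**2. Minimization by proximal evaluations.** Let $\psi$ be a closed proper convex semialgebraic function. Suppose that $\psi(p)\ge\psi(x_*)+a\|p-x_*\|^2$ near a minimizer $x_*$, where $a>0$. The Moreau envelope of $\psi$ has the 1-Lipschitz gradient $g(x)=x-P(x)$, where $P$ is the proximal map.

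Locally Lipschitz semialgebraic maps are semismooth of positive order [18], so A1 holds with some degree $\rho>1$. From $g(x)\in\partial\psi(P(x))$ we get $\|g(x)\|\ge a\|P(x)-x_*\|$ near $x_*$. Hence $\|x-x_*\|\le(1+1/a)\|g(x)\|$, which is A2. By Theorem 2.2, the algorithm with Procedure B converges globally with Q-order greater than one. It accesses $\psi$ only through $P$, eventually at most $2n$ times per iteration.

**3. Saddle points.** Theorem 2.1 with Procedure B applies to stationary points of any type which satisfy A1 and A2. Suppose in addition that $f$ is uniformly convex in one known block of variables and uniformly concave in the other, with modulus $\mu$. With $S=\operatorname{diag}(I,-I)$, the map $Sg$ is then strongly monotone with modulus $\mu$.

In Procedure A, choose a unit vector $w_j$ orthogonal to $y_1,\dots,y_{j-1}$ and take $u_j=Sw_j$. The matrix $(w_i^Ty_j)$ is triangular with diagonal entries $u_j^TSy_j\ge\mu$. So $|\det Y|\ge\mu^n$ as before, and Lemma 2.2 and Theorem 2.1 remain valid. Such saddle points are therefore found locally and superlinearly with $n+1$ gradients per iteration.

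## References

[1] Pu, D., Globally convergent inexact generalized Newton methods with decreasing norm of the gradient, *Journal of Computational Mathematics,* **20** (2002), 289-300.

[2] Clarke, F.H., Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[3] Qi, L., Sun, J., A nonsmooth version of Newton's method, *Mathematical Programming,* **58** (1993), 353-367.

[4] Martínez, J.M., Qi, L., Inexact Newton methods for solving nonsmooth equations, *Journal of Computational and Applied Mathematics,* **60** (1995), 127-145.

[5] Dennis, J.E., Schnabel, R.B., Numerical Methods for Unconstrained Optimization and Nonlinear Equations, Prentice-Hall, 1983.

[6] Ip, C.M., Kyparisis, J., Local convergence of quasi-Newton methods for B-differentiable equations, *Mathematical Programming,* **56** (1992), 71-89.

[7] Qi, L., On superlinear convergence of quasi-Newton methods for nonsmooth equations, *Operations Research Letters,* **20** (1997), 223-228.

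[8] Sun, D., Han, J., Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM Journal on Optimization,* **7** (1997), 463-480.

[9] Potra, F.A., Qi, L., Sun, D., Secant methods for semismooth equations, *Numerische Mathematik,* **80** (1998), 305-324.

[10] Charisopoulos, V., Davis, D., A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[11] Alphonse, A., Dvurechensky, P., Sirotenko, C., Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069, 2026.

[12] Qi, L., C-differential operators, C-differentiability and generalized Newton methods, Report AMR 96/5, University of New South Wales, 1996.

[13] Chen, X., Qi, L., Sun, D., Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Mathematics of Computation,* **67** (1998), 519-540.

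[14] Lai, T.L., Wei, C.Z., Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Annals of Statistics,* **10** (1982), 154-166.

[15] Rockafellar, R.T., Wets, R.J.-B., Variational Analysis, Springer, 1998.

[16] Nemirovsky, A.S., Yudin, D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] Jacobson, D.H., Oksman, W., An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions, *Journal of Mathematical Analysis and Applications,* **38** (1972), 535-552.

[18] Bolte, J., Daniilidis, A., Lewis, A., Tame functions are semismooth, *Mathematical Programming,* **117** (2009), 5-19.
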